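# Deterministic Identification Over Multiple-Access Channels: The Maximal-Error Capacity Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic identification over discrete memoryless $K$-input multiple-access channels with finite alphabets and average input cost constraints. For the maximal-error criterion, we give a multi-letter characterization of the capacity region of every such channel. It is the closure of the rates of product codebooks whose output distributions are distinct and in convex position, and the converse holds for every error probability below $1/2$. Under a single-letter convexity condition, called liftability, the region equals the zero-error capacity region of a noiseless channel that records which rows of the transition matrix coincide. It is then the hyperrectangle of maximal input entropies if and only if all rows are distinct. All adder channels over finite abelian groups with additive noise are liftable, as are all channels with two binary senders. These results replace the bounds of Rosenberger, Ibrahim, Deppe and Ferrara and correct their sufficient condition for the hyperrectangle, which fails for the modulo-2 adder. If the error is averaged over the interfering messages only, we show that the region is a hyperrectangle for every channel.

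## I. Introduction

A receiver that only has to recognize one message of its own choice faces an easier problem than a receiver that has to decode. This task is called *identification* [1], [2]. For *deterministic identification* (DI), where the encoder uses no randomness, the capacity of a discrete memoryless channel depends only on which rows of its transition matrix coincide [2]–[4]. The amount of noise plays no further role. Recent progress has concerned continuous inputs, where for instance the Gaussian DI capacity is now known [5].

The question for a *multiple-access channel* with $K$ senders ($K$-MAC) was raised by Rosenberger, Ibrahim, Deppe and Ferrara [6]. For the maximal-error criterion, they stated an inner bound derived from arbitrarily varying channels and proved a hyperrectangular outer bound. They asserted that the two agree when all averaged partial channels are injective, and they left the other channels open. A recent survey [7, Table 4] lists these bounds as the known result for the MAC. The outer bound is correct, but the assertion of tightness is not, as Section II-C shows.

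Here, we characterize the maximal-error DI capacity region of every finite $K$-MAC with input cost constraints by a multi-letter formula (Theorem 1). For *liftable* channels, we prove that the point-to-point principle survives: the region is the zero-error capacity region of the noiseless MAC that outputs the row of the transition matrix (Theorem 2). This gives single-letter regions for all injective liftable channels under arbitrary cost constraints. Without costs, it also gives single-letter regions for noisy group adders, and for all channels with two binary senders except those with the row pattern of the binary adder. For that pattern, the problem is equivalent to the open zero-error problem of the binary adder channel. Finally, the hyperrectangle of [6], after merging equivalent letters, is the capacity region of every finite MAC if the error is averaged over the interfering messages (Theorem 3).

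The main tool is a nested constant-composition code whose tests are elementary symmetric polynomials. Each level of nesting removes one interfering sender from the test at an arbitrarily small loss in rate. The code can reach full rate even when a jammer in the place of an interferer could prevent identification entirely.

## II. Setup and Preliminaries

All alphabets are finite and logarithms are binary. We write $[K]=\{1,\dots,K\}$ and $H_2$ for the binary entropy. Subscripts refer to senders or sets of senders, and positions in a word are given in parentheses.

A $K$-MAC $W$ assigns to each input $\mathbf x\in\boldsymbol{\mathcal X}=\mathcal X_1\times\dots\times\mathcal X_K$ a distribution $W_{\mathbf x}$ on $\mathcal Y$, called a *row*. A tuple $\mathbf b$ of words of length $n$ produces the output distribution $W^n_{\mathbf b}=W_{\mathbf b(1)}\otimes\dots\otimes W_{\mathbf b(n)}$. The channel is *injective* if its $|\boldsymbol{\mathcal X}|$ rows are distinct. We write $\langle\theta,P\rangle=\sum_y\theta(y)P(y)$, and $\|\cdot\|$ is the Euclidean norm. A finite family of vectors is in *convex position* if no member is a convex combination of the other members.

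### A. Deterministic identification codes

Sender $k$ has a cost function $\phi_k:\mathcal X_k\to\mathbb R_+$ and a budget $\Phi_k\ge\min\phi_k$. A word or a distribution is *admissible* if its average cost is at most $\Phi_k$. If $\Phi_k=\min\phi_k$, we delete the more expensive letters, which can never be used. Each sender then has an admissible distribution of full support.

Let $P_k^*$ be the admissible distribution of largest entropy, and put
$$H_k^*=H(P_k^*),\qquad \mathcal R_\square=\prod_{k=1}^K[0,H_k^*].$$
The distribution $P_k^*$ has full support, because the entropy has infinite slope at the boundary of the simplex.

An $(\mathbf M,n,\lambda)$ *DI code* consists of encoders $f_k:[M_k]\to\mathcal X_k^n$ with admissible values and of tests $g_k(\mathbf m',y^n)\in\{0,1\}$, $k\in[K]$. If $\mathbf m$ is sent and $\mathbf m'$ is tested, then test $k$ errs when $g_k(\mathbf m',Y^n)\neq\mathbb 1\{m_k'=m_k\}$. Denote the probability of this event by $e_k(\mathbf m'|\mathbf m)$, and the probability that at least one test errs by $e(\mathbf m'|\mathbf m)$. We require
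$$e(\mathbf m'|\mathbf m)\le\lambda\qquad\text{for all }\mathbf m,\mathbf m'.\tag{1}$$
The displayed definition of the total error in [6] reads "for all $k$", but both proofs there concern the individual errors $e_k$. Since $\max_ke_k\le e\le\sum_ke_k$, condition (1) expresses the criterion used in those proofs.

A tuple $\mathbf R\in\mathbb R_+^K$ is *achievable* if, for every $\lambda>0$ and all large $n$, there is such a code with $M_k\ge2^{nR_k}$ for all $k$. The *DI capacity region* $\mathsf C_{\mathsf{DI}}$ is the closure of the achievable tuples.

### B. Types and boxes

We use the following standard estimates [8], [9].

- There are at most $(n+1)^{|\mathcal X|}$ types of words in $\mathcal X^n$. The class of type $P$ has between $(n+1)^{-|\mathcal X|}2^{nH(P)}$ and $2^{nH(P)}$ elements.
- For $\delta\le1/2$, a Hamming ball of radius $\delta n$ has at most $2^{nH_2(\delta)}|\mathcal X|^{\delta n}$ elements.
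- (Hoeffding) A sum of $N$ independent variables in $[-1,1]$ deviates from its mean by at least $t$ in a given direction with probability at most $e^{-t^2/(2N)}$.

A *box* of length $\ell$ is a product $\mathbf B=B_1\times\dots\times B_K$ of nonempty sets $B_k\subseteq\mathcal X_k^\ell$ of admissible words. Its rates are $R_k(\mathbf B)=\frac1\ell\log|B_k|$. A box is

- *uniquely decodable* if the distributions $W^\ell_{\mathbf b}$, $\mathbf b\in\mathbf B$, are distinct;
- *extremal* if they are distinct and in convex position.

Let $\mathcal R_{\rm UD}$ and $\mathcal R_{\rm ext}$ be the closures of the sets of nonnegative tuples dominated by the rates of a uniquely decodable box and of an extremal box, respectively.

Define the *row map* $\rho(\mathbf x)=W_{\mathbf x}$. Two product distributions agree exactly when their factors do. Hence $\mathcal R_{\rm UD}$ is the zero-error capacity region, under the same costs, of the noiseless MAC with output $\rho(\mathbf x)$. It is convex, because uniquely decodable boxes can be concatenated.

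Let $L$ be a common multiple of $|B_1|,\dots,|B_K|$. The *balanced power* $\mathbf B^{[L]}$ is the box of length $\ell L$ whose $k$-th factor consists of all concatenations in which each word of $B_k$ occurs exactly $L/|B_k|$ times. All words in this factor have the same type, and
$$R_k(\mathbf B)-\frac{|B_k|\log(L+1)}{\ell L}\le R_k(\mathbf B^{[L]})\le R_k(\mathbf B).\tag{2}$$
If $\mathbf B$ is uniquely decodable, so is $\mathbf B^{[L]}$.

### C. Previous results

For $K=1$ and an injective channel, the DI capacity is $H_1^*$ [4]. The case without costs goes back to [1], [2]. Ahlswede and Cai [3] treated compound channels and gave a lower bound for arbitrarily varying channels.

For general $K$, it is proved in [6, Theorem 2] that $\mathsf C_{\mathsf{DI}}\subseteq\mathcal R_\square$. That theorem also asserts equality whenever each sender's channel, averaged over admissible input distributions of the others, is injective.

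This assertion is false. Let $Y=X_1\oplus X_2\oplus Z$ with $Z\sim\mathrm{Bern}(q)$ and $q\ne1/2$. Take $\phi_k(x)=x$ and $\Phi_k=1/4$. Every admissible averaged channel is binary symmetric with crossover probability different from $1/2$. The asserted region therefore contains $R_1=R_2=H_2(1/4)>0.81$. However, two message pairs with the same value of $f_1(m_1)\oplus f_2(m_2)$ have the same output distribution. Thus $M_1M_2\le2^n$ whenever $\lambda<1/2$.

The analysis in [6, Section V] treats the interfering word as jointly typical with the sender's word under the product distribution. Under (1), it has to cover every pair of codewords. We use no result of [6] below.

## III. Results

Section III-A concerns the maximal-error criterion (1). Section III-B averages the error over the interference.

### A. Maximal error criterion

In an extremal box, every complete tuple of words can be separated from all other tuples. Identification asks for more. A word of one sender must be separated from that sender's other words, while the remaining senders vary freely on both sides of the test. The next proposition shows that this costs no rate.

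**Proposition 1.** *Let $\mathbf B$ be an extremal box and $\epsilon>0$. There is a $\tau>0$ such that, for all large $n$, an $(\mathbf M,n,e^{-\tau n})$ DI code exists with $\frac1n\log M_k\ge R_k(\mathbf B)-\epsilon$ for every $k$.*

The proof is given in Section V.

**Theorem 1.** *For every finite $K$-MAC with input cost constraints,*
$$\mathsf C_{\mathsf{DI}}=\mathcal R_{\rm ext}\subseteq\mathcal R_{\rm UD}.$$
*Moreover, every DI code with $\lambda<1/2$, of any length, has its rate tuple in $\mathcal R_{\rm ext}$.*

*Proof.* Proposition 1 gives $\mathcal R_{\rm ext}\subseteq\mathsf C_{\mathsf{DI}}$, and extremal boxes are uniquely decodable.

For the converse, take a code with $\lambda<1/2$. Let $\mathcal D_{\mathbf m}$ be the set of outputs on which all $K$ tests for $\mathbf m$ accept. Its probability is at least $1-\lambda$ if $\mathbf m$ is sent, and at most $\lambda$ if any other tuple is sent. Hence the output distribution of $\mathbf m$ is not a convex combination of those of the other tuples. The encoders are therefore injective, and their images form an extremal box. ∎

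*Remark 1.* The converse uses only the test of whether $\mathbf m=\mathbf m'$. A receiver that answers just this one question thus has the same capacity region as a receiver that identifies each sender's message separately.

The next proposition gives a single-letter outer bound. It is strictly smaller than the outer bound of [6] for every non-injective channel.

**Proposition 2.** *For every uniquely decodable box $\mathbf B$, there are a finite random variable $Q$ and inputs $X_1,\dots,X_K$, independent given $Q$ and with admissible marginals, such that*
$$\sum_{k\in S}R_k(\mathbf B)\le H\big(\rho(\mathbf X)\,\big|\,\mathbf X_{S^c},Q\big)\qquad\text{for all }S\subseteq[K].\tag{3}$$
*Furthermore, $\mathcal R_{\rm UD}\subseteq\mathcal R_\square$, with equality if and only if $W$ is injective.*

*Proof.* Let $\mathbf A$ be uniform on $\mathbf B$, let $Q$ be independent and uniform on $[\ell]$, and put $\mathbf X=\mathbf A(Q)$. The senders' words are independent, and unique decodability gives
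$$\ell\sum_{k\in S}R_k(\mathbf B)=H(\mathbf A_S|\mathbf A_{S^c})=H\big(\rho(\mathbf A(1)),\dots,\rho(\mathbf A(\ell))\,\big|\,\mathbf A_{S^c}\big).$$
Subadditivity and the removal of conditioning yield (3). For $S=\{k\}$, we get $R_k(\mathbf B)\le H(X_k)\le H_k^*$.

Suppose that $W$ is injective. Then the box of all admissible words of length $\ell$ is uniquely decodable. Round $P_k^*$ down to multiples of $1/\ell$ on all letters but a cheapest one, which receives the remaining mass. This gives admissible types tending to $P_k^*$, so the rates of the box tend to $H_k^*$.

Suppose that $W$ is not injective. Put $P^*=P_1^*\times\dots\times P_K^*$ and
$$\Delta=\min_{P=P_1\times\dots\times P_K}\big[D(P\|P^*)+H_P(\mathbf X|\rho(\mathbf X))\big].$$
The bracket is continuous. Its first term vanishes only at $P^*$, where the second is positive because $P^*$ has full support. Hence $\Delta>0$.

The derivative of the entropy at $P_k^*$ in the direction of an admissible $P_k$ is nonpositive, so $-\sum_aP_k(a)\log P_k^*(a)\le H_k^*$. Apply this to the marginal of $X_k$. With $P^Q$ the conditional distribution of $\mathbf X$ given $Q$,
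$$H(\rho(\mathbf X)|Q)=\mathbb E\big[-\log P^*(\mathbf X)\big]-\mathbb E\big[D(P^Q\|P^*)+H_{P^Q}(\mathbf X|\rho(\mathbf X))\big]\le\sum_kH_k^*-\Delta.$$
By (3), the corner of $\mathcal R_\square$ lies outside $\mathcal R_{\rm UD}$. ∎

We now give a single-letter condition under which convex position also costs no rate. A function on $\boldsymbol{\mathcal X}$ is *additive* if it has the form $u(\mathbf x)=\sum_ku_k(x_k)$.

**Definition.** The channel $W$ is *liftable* if there are an additive $u:\boldsymbol{\mathcal X}\to\mathbb R$ and functions $\theta_{\mathbf x}:\mathcal Y\to\mathbb R$, $\mathbf x\in\boldsymbol{\mathcal X}$, such that

- (L1) $\langle\theta_{\mathbf x},W_{\mathbf x'}\rangle\le u(\mathbf x')$ for all $\mathbf x,\mathbf x'$, with equality when $\mathbf x'=\mathbf x$;
- (L2) on each level set of $u$, the distinct rows are in convex position.

Condition (L1) says that $u(\mathbf x)$ is a convex function of the row $W_{\mathbf x}$.

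**Theorem 2.** *If $W$ is liftable, then for all input cost constraints*
$$\mathsf C_{\mathsf{DI}}=\mathcal R_{\rm UD}.$$
*In particular, a liftable channel satisfies $\mathsf C_{\mathsf{DI}}=\mathcal R_\square$ if and only if it is injective.*

*Proof.* Let $\mathbf B$ be a uniquely decodable box of length $\ell$ in which each $B_k$ lies in one type class. We show that $\mathbf B$ is extremal. By (2), such boxes approximate all rates in $\mathcal R_{\rm UD}$, so the claims then follow from Theorem 1 and Proposition 2.

Suppose that $W^\ell_{\mathbf b}=\mathbb E[W^\ell_{\mathbf A}]$ for some $\mathbf b\in\mathbf B$ and a random element $\mathbf A$ of $\mathbf B$. Taking marginals gives, for $i\ne j$,
$$\mathbb E[W_{\mathbf A(i)}]=W_{\mathbf b(i)},\qquad\mathbb E[W_{\mathbf A(i)}\otimes W_{\mathbf A(j)}]=W_{\mathbf b(i)}\otimes W_{\mathbf b(j)}.\tag{4}$$
Hence the variables
$$\xi_i=\langle\theta_{\mathbf b(i)},W_{\mathbf A(i)}-W_{\mathbf b(i)}\rangle$$
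have mean zero and are pairwise uncorrelated. By (L1),
$$\xi_i\le u(\mathbf A(i))-u(\mathbf b(i)).\tag{5}$$

The right sides of (5) sum to zero, because $u$ is additive and each sender's type is fixed. The sum of the left sides has mean zero. Thus all inequalities (5) are equalities almost surely, and $\sum_i\xi_i=0$. It follows that
$$\sum_i\mathbb E[\xi_i^2]=\mathbb E\Big[\Big(\sum_i\xi_i\Big)^2\Big]=0,$$
so $u(\mathbf A(i))=u(\mathbf b(i))$ almost surely for every $i$.

Now (L2) and the first identity in (4) force $W_{\mathbf A(i)}=W_{\mathbf b(i)}$ almost surely. Unique decodability gives $\mathbf A=\mathbf b$ almost surely. Hence $\mathbf B$ is extremal. ∎

**Proposition 3.** *Each of the following conditions implies that $W$ is liftable.*

- *(a) The distinct rows are in convex position. This holds if they are linearly independent, or have equal norm or equal entropy.*
- *(b) The function $\|W_{\mathbf x}\|^2+\langle\theta,W_{\mathbf x}\rangle$ is additive for some $\theta$. This holds for $K=1$, and for Lebesgue-almost every channel with $|\mathcal Y|\ge|\boldsymbol{\mathcal X}|-\sum_k(|\mathcal X_k|-1)$.*
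- *(c) The row $W_{\mathbf x}$ depends only on an additive statistic $\sigma(\mathbf x)\in\mathbb R^d$, and there is a function $t:\mathcal Y\to\mathbb R^d$ with $\mathbb E[t(Y)|\mathbf x]=\sigma(\mathbf x)$ for all $\mathbf x$.*
- *(d) There are two senders, both with binary alphabets. The output alphabet is arbitrary.*

*Proof.* (a) Take $u=0$ and $\theta_{\mathbf x}=0$. Distinct points on a level set of a strictly convex or strictly concave function are in convex position, which covers equal norm and equal entropy.

(b) Let $u$ be the given function, and put $\theta_{\mathbf x}(y)=2W_{\mathbf x}(y)+\theta(y)-\|W_{\mathbf x}\|^2$. Then
$$\langle\theta_{\mathbf x},W_{\mathbf x'}\rangle=u(\mathbf x')-\|W_{\mathbf x'}-W_{\mathbf x}\|^2,$$
which gives (L1). Since $u$ is a strictly convex function of the row, (L2) holds.

The additive functions have codimension $c=|\boldsymbol{\mathcal X}|-1-\sum_k(|\mathcal X_k|-1)$ among all functions on $\boldsymbol{\mathcal X}$. If $|\mathcal Y|\ge c+1$, the first $c$ columns of $W$ are free coordinates on the set of channels. Outside the zero set of a nonzero determinant, they span the quotient by the additive functions. A suitable $\theta$ then exists.

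(c) Choose $v\in\mathbb R^d$ such that $\langle v,\cdot\rangle$ is injective on the finite range of $\sigma$. Put $u=\langle v,\sigma\rangle$ and $\theta_{\mathbf x}=\langle v,t\rangle$. Then (L1) holds with equality, and each level set carries a single row.

(d) Let $V=W_{00}-W_{01}-W_{10}+W_{11}$. A function on $\{0,1\}^2$ is additive exactly when its corresponding alternating sum vanishes. If $V\neq0$, a suitable multiple of $V$ serves as $\theta$ in (b). If $V=0$, then (c) applies with $\sigma(\mathbf x)=W_{\mathbf x}$ and with $t(y)$ the $y$-th unit vector. ∎

### B. Average error criterion

We keep the maximum over the sender's own message and over the tested messages, but average over the interference. Thus we replace (1) by
$$\frac1{\prod_{j\ne k}M_j}\sum_{(m_j)_{j\ne k}}e_k(\mathbf m'|\mathbf m)\le\lambda\qquad\text{for all }k,\ m_k,\ \mathbf m'.\tag{6}$$
This differs from the average criterion of [6, Section III-B], which also averages over the sender's own message and permits arbitrarily large codes.

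Two letters of sender $k$ are *equivalent* if they give the same row for every input of the other senders. Keep one cheapest letter from each class, and let $\tilde H_k$ be the largest admissible entropy on this reduced alphabet.

**Theorem 3.** *Under criterion (6), the DI capacity region of every finite $K$-MAC with input cost constraints is $\prod_k[0,\tilde H_k]$.*

*Proof.* Replacing letters by their representatives preserves all output distributions and does not raise costs. We may therefore assume that the alphabets are reduced. If two messages of a sender share a codeword, the two averaged errors of the test for one of them sum to one. Hence the encoders are injective for $\lambda<1/2$, and counting types gives $M_k\le(n+1)^{|\mathcal X_k|}2^{n\tilde H_k}$. This proves the converse.

*Input distributions.* For distributions $P_1,\dots,P_K$, let $\bar W_{k,a}$ be the row for $x_k=a$, averaged over $\prod_{j\ne k}P_j$. For $a\neq a'$, the difference $\bar W_{k,a}-\bar W_{k,a'}$ is a polynomial map in the $P_j$. It is nonzero at some tuple of point masses, so its zero set is closed and nowhere dense.

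Each sender's admissible set is the closure of its interior in the simplex. We can therefore choose admissible rational $P_k$ of full support, with $H(P_k)$ arbitrarily close to $\tilde H_k$, such that $\|\bar W_{k,a}-\bar W_{k,a'}\|^2\ge\eta>0$ for all $k$ and $a\ne a'$. Let $n$ be a multiple of all denominators. Other lengths are handled by appending cheapest letters.

*Codebooks.* A sender with one letter uses its only word. For every other sender, fix $0<R_k<H(P_k)$, and choose $\delta\in(0,1/2)$ such that $R_k+H_2(\delta)+\delta\log|\mathcal X_k|<H(P_k)$ for all these senders. Draw $\lceil2^{nR_k}\rceil$ words independently and uniformly from the type class of $P_k$. With probability tending to one, both of the following hold.

- Only a vanishing fraction of the words lie within distance $\delta n$ of another drawn word. This follows from the bound on Hamming balls and Markov's inequality.
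- For every pair of distinct positions, the joint distribution of the two letters in the codebook is $P_k\times P_k+O(1/n)$, uniformly over the pairs. Its mean has this form, and Hoeffding's inequality applies to exponentially many independent words.

Delete the words described in the first item. The resulting codebook has rate $R_k-o(1)$, minimum distance at least $\delta n$, and pair distributions $P_k\times P_k+o(1)$, uniformly.

*Tests.* To test the word $c$ of sender $k$, compute
$$T_c=\frac1n\sum_{i=1}^n\bar W_{k,c(i)}(Y(i)).$$
Suppose that sender $k$ sends $x$ and the others send independent uniform codewords. For $i\ne j$, the pair $(Y(i),Y(j))$ has distribution $\bar W_{k,x(i)}\otimes\bar W_{k,x(j)}+o(1)$, uniformly. Hence $\operatorname{Var}T_c=o(1)$. Since $x$ and $c$ both have type $P_k$,
$$\mathbb E[T_c]=\kappa-\frac1{2n}\sum_i\|\bar W_{k,c(i)}-\bar W_{k,x(i)}\|^2+o(1),\qquad\kappa=\sum_aP_k(a)\|\bar W_{k,a}\|^2.$$
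The mean is $\kappa+o(1)$ for $x=c$, and at most $\kappa-\delta\eta/2+o(1)$ otherwise. Accept when $T_c>\kappa-\delta\eta/4$. Chebyshev's inequality gives (6) with $\lambda\to0$. ∎

## IV. Examples

In this section, the criterion is (1) and there are no cost constraints.

### A. Noisy adders over groups

Let the input alphabets be subgroups $G_1,\dots,G_K$ of a finite abelian group $G$. Let $Y=X_1+\dots+X_K+Z$, where the noise $Z$ is independent of the inputs and otherwise arbitrary. Let $G_0$ be the subgroup of translations that preserve the distribution of $Z$, and put
$$G_S=G_0+\sum_{k\in S}G_k,\qquad r(S)=\log\big(|G_S|/|G_0|\big).$$
Then
$$\mathsf C_{\mathsf{DI}}=\Big\{\mathbf R\ge0:\ \sum_{k\in S}R_k\le r(S)\text{ for all }S\subseteq[K]\Big\}.\tag{7}$$

All rows have the same norm, so Theorem 2 applies. Two rows coincide exactly when the input sums agree modulo $G_0$, and (3) gives the converse.

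For achievability, let $B_k\subseteq G_k$ represent the cosets of $G_{[k-1]}$ in $G_{[k]}$, where $G_{[0]}=G_0$. This box of length one is uniquely decodable, since the sum modulo $G_0$ determines the letters in the order $K,\dots,1$. Its rates are $r([k])-r([k-1])$, and the same construction works for every ordering of the senders.

The function $r$ is monotone, and it is submodular because $|G_S||G_T|=|G_{S\cup T}||G_S\cap G_T|$ and $G_{S\cap T}\subseteq G_S\cap G_T$. By Edmonds' theorem [10], every point of the polymatroid (7) is dominated by a convex combination of these rate tuples. Time sharing completes the proof.

### B. Two binary senders

By Proposition 3(d), the region depends only on which of the four rows coincide. Up to relabeling letters and exchanging senders, the following list is complete.

| Classes of inputs with equal rows | $\mathsf C_{\mathsf{DI}}$ |
|---|---|
| all rows distinct | $R_1\le1,\ R_2\le1$ |
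| $\{00,10\},\{01\},\{11\}$ (switch) | $R_1\le p,\ R_2\le H_2(p)$ for some $p\in[\frac12,1]$ |
| $\{01,10\},\{00\},\{11\}$ (adder) | zero-error region of the binary adder channel |
| $\{00,11\},\{01,10\}$ (modulo-2 adder) | $R_1+R_2\le1$ |
| $\{00,01,10\},\{11\}$ (multiplier) | $R_1+R_2\le1$ |
| $\{00,01\},\{10,11\}$ | $R_1\le1,\ R_2=0$ |
| all rows equal | $R_1=R_2=0$ |

The first line is Theorem 2, and the last four follow from (3) and time sharing.

The zero-error region of the switch is due to Vanroose [11], and we recall the argument. With $p=\Pr(X_2=1)$, bound (3) gives $R_1\le p$ and $R_2\le H_2(p)$, and values $p<1/2$ are dominated by $p=1/2$. Conversely, let $s=\lfloor p\ell\rfloor$. A random binary $s\times s$ matrix is invertible with probability greater than $1/4$. Hence some binary $s\times\ell$ matrix has at least $\frac14\binom\ell s$ invertible sets of $s$ columns. Let $B_1$ be its row space, and let $B_2$ consist of the indicator vectors of these sets. The row map reveals the second word, and it reveals the first word on a set of positions that determines it.

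The three examples in [6] were stated to have the unit square as their region. The noisy modulo-2 adder and the noisy multiplier, with $q\ne1/2$, in fact have the triangle $R_1+R_2\le1$. The modulo-3 adder has the zero-error region of the binary adder channel. Its largest sum rate is unknown, but is below the Shannon sum capacity $3/2$ [12], [13].

### C. Full rate despite interference

Let $Y=X_1+2X_2+Z\bmod4$, with binary inputs and $Z$ uniform on $\{0,1\}$. This matrix also appears in the study of commitment [14, Remark 6]. If the second input is i.i.d. uniform, the output is independent of the first input. A jammer in the place of sender 2 therefore reduces the DI capacity of sender 1 to zero. Nevertheless, the four rows are distinct, so $\mathsf C_{\mathsf{DI}}=[0,1]^2$. The Shannon sum capacity is one bit.

As a second example, let $K$ binary senders share the channel $Y\sim\mathrm{Bern}\big(\sum_k2^{-k}x_k\big)$. Its rows are distinct and collinear, and Proposition 3(c) applies. Hence $\mathsf C_{\mathsf{DI}}=[0,1]^K$, although the output is a single bit.

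## V. Proof of Proposition 1

The outer code below is a Gilbert code, as in point-to-point DI [1], [4]. For one sender, Winter, Nascimento and Imai [14] used rows in convex position to test a word against all distant words. Codes of fixed composition in each subblock have been used for energy transfer [15]. The new step is Lemma 1, which uses fixed composition to eliminate an interferer.

### A. Code construction

Let $T\subseteq[K]$. We say that a box $\mathbf B$ of length $\ell$ *exposes* $T$ if, for every $\mathbf a\in\prod_{k\in T}B_k$, there is a function $\psi_{\mathbf a}:\mathcal Y^\ell\to\mathbb R$ such that, for all $\mathbf b\in\mathbf B$,
$$\langle\psi_{\mathbf a},W^\ell_{\mathbf b}\rangle\ \begin{cases}=0,&\mathbf b_T=\mathbf a,\\>0,&\mathbf b_T\ne\mathbf a.\end{cases}\tag{8}$$
An extremal box exposes $[K]$. To see this, strictly separate $W^\ell_{\mathbf a}$ from the convex hull of the other output distributions by a linear functional, and subtract its value at $W^\ell_{\mathbf a}$. For a box with one element, take $\psi_{\mathbf a}=0$.

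**Lemma 1.** *If $\mathbf B$ exposes $T$ and $j\in T$, then every balanced power $\mathbf B^{[L]}$ exposes $S=T\setminus\{j\}$.*

*Proof.* In this proof, the argument $(i)$ denotes the $i$-th block of length $\ell$. Put $\nu=L/|B_j|$, and let $\mathbf a=(\mathbf a(1),\dots,\mathbf a(L))$ be the tested tuple of words of the senders in $S$. For $w\in B_j$, the pair $(\mathbf a(i),w)$ is a tuple indexed by $T$. Define
$$\Psi_{\mathbf a}(y)=\sum_{w\in B_j}\ \sum_{\substack{I\subseteq[L]\\|I|=L-\nu+1}}\ \prod_{i\in I}\psi_{(\mathbf a(i),w)}\big(y(i)\big).$$
Suppose that $\mathbf b\in\mathbf B^{[L]}$ is sent. The output blocks are independent, so
$$\langle\Psi_{\mathbf a},W^{\ell L}_{\mathbf b}\rangle=\sum_{w}\sum_{I}\prod_{i\in I}\mu_{i,w},\qquad\mu_{i,w}=\langle\psi_{(\mathbf a(i),w)},W^\ell_{\mathbf b(i)}\rangle\ge0.\tag{9}$$
By (8), $\mu_{i,w}=0$ exactly when $\mathbf b_S(i)=\mathbf a(i)$ and $b_j(i)=w$. Each $w$ occurs in exactly $\nu$ blocks of $b_j$.

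If $\mathbf b_S=\mathbf a$, then for each $w$ exactly $\nu$ of the numbers $\mu_{i,w}$ vanish. Every set of $L-\nu+1$ indices contains one of these zeros, so (9) is zero.

Otherwise, $\mathbf b_S(i_0)\ne\mathbf a(i_0)$ for some $i_0$. Take $w=b_j(i_0)$. At most $\nu-1$ of the numbers $\mu_{i,w}$ now vanish, and some set $I$ avoids them all. Its product is positive and no term is negative, so (9) is positive. ∎

By Lemma 1, if a box exposes all sets of $r\ge2$ senders, then its balanced powers expose all sets of $r-1$ senders. Start from the given extremal box and take $K-1$ successive balanced powers. By (2), each $L$ can be chosen so large that the total loss in every rate is at most $\epsilon/2$.

We obtain a box $\mathbf B'$, of some length $\ell'$, that exposes each singleton $\{k\}$. Denote the corresponding functions by $\psi_{k,a}$, $a\in B_k'$, and scale them to take values in $[-1,1]$. There are finitely many positive expectations in (8), so they have a common lower bound $\gamma>0$. None of these objects depends on $n$.

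*Encoding.* Let $N=\lfloor n/\ell'\rfloor$ and $\delta\in(0,1/2)$. Greedy selection gives codes $\mathcal C_k\subseteq(B'_k)^N$ of minimum Hamming distance at least $\delta N$ over the alphabet $B'_k$, with
$$|\mathcal C_k|\ge|B_k'|^{(1-\delta)N}\,2^{-NH_2(\delta)}.$$
Sender $k$ assigns its messages bijectively to $\mathcal C_k$ and fills the remaining $n-N\ell'$ positions with a cheapest letter. All codewords are admissible. For $\delta$ small enough and all large $n$, we have $\frac1n\log M_k\ge R_k(\mathbf B)-\epsilon$.

*Identification.* Let $c\in\mathcal C_k$ be the codeword of $m_k'$, and let $Y(1),\dots,Y(N)$ be the output blocks. Test $k$ accepts if and only if
$$\Sigma_k=\sum_{i=1}^N\psi_{k,c(i)}\big(Y(i)\big)<\frac{\gamma\delta N}2.$$

### B. Error analysis

Fix arbitrary tuples $\mathbf m$ and $\mathbf m'$. The terms of $\Sigma_k$ are independent and lie in $[-1,1]$.

*Missed identification.* If $m_k=m_k'$, every term has mean zero by (8), whatever the other senders transmit. Hoeffding's inequality gives
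$$e_k(\mathbf m'|\mathbf m)\le e^{-\gamma^2\delta^2N/8}.$$

*False identification.* If $m_k\ne m_k'$, the two codewords differ in at least $\delta N$ blocks. The terms of these blocks have mean at least $\gamma$, and all other terms have mean zero. Hence $\mathbb E[\Sigma_k]\ge\gamma\delta N$, and the same bound holds.

By the union bound, $e(\mathbf m'|\mathbf m)\le Ke^{-\gamma^2\delta^2N/8}$. For $\tau=\gamma^2\delta^2/(16\ell')$ and all large $n$, this is at most $e^{-\tau n}$. ∎

## VI. Conclusions

The maximal-error DI capacity region of every finite $K$-MAC with cost constraints is the multi-letter region of extremal boxes. For liftable channels, it is the zero-error region of the row map, so noise matters only through the rows that it makes equal. When the error is averaged over the interfering messages, the region is always a hyperrectangle.

A single-letter formula for all channels under maximal error would in particular solve the zero-error problem of the binary adder channel. A separate question, which we have not settled, is whether $\mathcal R_{\rm ext}=\mathcal R_{\rm UD}$ also holds for every channel that is not liftable.
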